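# Learning-Augmented Algorithms for NP-hard Permutation Problems Need Ω(n log n) Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bampis, Escoffier, Fotakis, Patsilinakos and Xefteris solve many NP-hard permutation problems exactly in polynomial time from $O(n\log n)$ noisy predictions about the order of pairs in an optimal solution. Their algorithm chooses its queries without looking at the instance. We ask whether an algorithm that studies the instance can manage with fewer. We prove that, unless NP = RP, it cannot: for every fixed accuracy $1/2+\epsilon<1$, polynomial-time algorithms need $\Omega(n\log n)$ predictions for TSP, weighted Maximum Acyclic Subgraph and keyword auctions with externalities. The number of predictions required by these problems is therefore $\Theta(n\log n)$.

## 1 Introduction

A learning-augmented algorithm may consult an imperfect predictor while it solves an instance [18]. Consultations have a price, and *parsimonious* algorithms try to make few of them [15]. For NP-hard problems, predictions have led to better approximation ratios [8, 10] and to faster exponential-time algorithms [4].

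Bampis et al. [3] showed that predictions can even give exact polynomial-time algorithms. In their model a solution is a permutation of $n$ elements. A query asks which of two elements comes first in a fixed optimal permutation, and the answer is right with probability at least $1/2+\epsilon$. They sort the elements approximately with the algorithm of Braverman and Mossel [6] and finish by dynamic programming. This solves every *decomposable* or *$c$-local* problem with $O(n\log n)$ queries. The approach has since been extended to parallel machines [2].

In this paper we ask whether that many queries are needed. The lower bound for sorting does not apply, since the task is to find some optimal solution, and the instance alone determines one. An algorithm could hope to work out the easy parts by itself and spend its queries on the hard parts.

Any lower bound must therefore be computational. The usual argument, used for instance in [1], removes $Q$ queries by trying all $2^Q$ sequences of answers. It cannot give a superlinear bound here, because our problems are solvable in time $2^n\,\mathrm{poly}(n)$ with no predictions. The hardness results of [3] concern the accuracy of a warm start, not the number of queries. They also assume the Exponential Time Hypothesis, of which refutations have recently been announced (see the note after Theorem 8 in [2]). We know of no earlier superlinear query lower bound for an explicit problem in this model. We prove a tight one, assuming only NP ≠ RP.

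**Theorem 1.** *For every $\epsilon\in(0,1/2)$ there is $\kappa>0$ with the following property. Let $P$ be one of:*

- *TSP with distances in $\{1,2\}$;*
- *Maximum Acyclic Subgraph with polynomially bounded weights;*
- *welfare maximization in keyword auctions with externalities and window size 1.*

*If a randomized polynomial-time algorithm solves $P$ with probability at least $1/2$ using at most $\kappa n\log n$ prediction queries, then* NP = RP.

All three problems are covered by the algorithm of [3]. The second is decomposable and the other two are among its $c$-local examples. So the query bound of [3] is optimal for both classes, even with a predictor that is right 99.9% of the time.

To prove the theorem, we sample a non-optimal permutation that $\kappa n\log n$ noisy queries cannot tell from an optimal one. Several ideas are borrowed:

- Simulating a witness by one with a randomly placed defect comes from zero-knowledge proofs [13].
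- Protecting a computation from probes by secret sharing follows [16, 17], here with the algebraic-geometric sharing of Chen and Cramer [7].
- Noisy observations were reduced to probes, for circuits, in [9].
- The logarithmic factor has the same origin as the $\Omega(n\log n)$ bounds for counting noisy bits [11, 14].

We add two ingredients. The first is a sparse encoding of witnesses that withstands probes on a *constant fraction* of its weight. It is obtained by transposing a linear PCP of proximity. The second is a way to store this encoding in a permutation so that every probe costs a logarithmic factor more than its weight.

Section 2 states the first ingredient, and Section 3 describes the second for each of the three problems. Section 4 contains the proofs, and Section 5 discusses the limits of the result.

## 2 Background and Overview

### 2.1 Definitions

We use the model of [3]. An optimal permutation $\sigma^*$ is fixed. Each pair of elements has one answer, which gives their order in $\sigma^*$ with probability at least $1/2+\epsilon$, independently of the other pairs. An algorithm reads answers adaptively. Its guarantee must hold for every instance and every optimal $\sigma^*$.

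Our hard inputs have accuracy exactly $1/2+\epsilon$. An algorithm for $\epsilon$ also works for any larger value, so we take $\epsilon$ rational. Distances between distributions are in total variation. We ignore the exponentially small error of sampling with fair coins.

**Definition 2.** A *covering system* of rank $D$ consists of *items* $e$ and a family of nonempty sets $S$ of at most $D$ items each. Sets may be repeated, and every item lies in some set. Each item has an integer *demand* $b_e\ge0$, at most the number of sets containing it. Each set has an integer *weight* $\omega_S\ge1$. We write
$$W=\sum_S\omega_S,\qquad \omega(e)=\sum_{S\ni e}\omega_S .$$

- An *integer solution* is a family of integers $z_S\ge0$ with $\sum_{S\ni e}z_S=b_e$ for all $e$.
- A *filling* $x$ chooses subsets $x_S\subseteq S$ so that each item $e$ lies in exactly $b_e$ of them. It is *exact* if $x_S\in\{\emptyset,S\}$ for all $S$.

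**Definition 3.** A *probing strategy of cost $B$* is a randomized adaptive procedure, with no time limit, that reads values $x_S$ of a filling. The sets it reads have total weight at most $B$.

### 2.2 Framework Overview

We use two known results. In the first, $\mathbb F$ is the field with 256 elements, and products of words are coordinatewise.

**Theorem 4** ([12, 19]). *For $G=16^j$, $j\ge1$, one can construct in time $\mathrm{poly}(G)$ linear codes $\mathcal C\subseteq\mathcal C'\subseteq\mathbb F^{15G}$ such that:*

1. *the all-ones word lies in $\mathcal C$, and $fg\in\mathcal C'$ for all $f,g\in\mathcal C$;*
2. *any $2G$ coordinates of a uniform word of $\mathcal C$ are independent and uniform;*
3. *a word of $\mathcal C'$ is determined by its last $14G$ coordinates.*

These are the one-point codes of degrees $4G$ and $8G$ on a Garcia–Stichtenoth curve with $15G$ evaluation points and genus less than $G$. Property 2 follows from Riemann–Roch. Property 3 holds because a nonzero word of $\mathcal C'$ has at most $8G$ zeros.

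The second result is the existence of linear PCPs of proximity.

**Theorem 5** ([5]; see Section 8.4 there for linearity). *For every $\delta>0$ there are constants $q_0,\kappa_0>0$ with the following property. Given a proper subspace $L\subset\mathbb F_2^N$, one can compute in polynomial time a matrix $M$ over $\mathbb F_2$ with $m$ rows, each containing at most $q_0$ ones, such that:*

1. *if $v\in L$, then $M(v,\pi)=0$ for some $\pi$;*
2. *if $M(v,\pi)$ has at most $\kappa_0m$ ones, then $v$ is within Hamming distance $\delta N$ of $L$.*

The rows of $M$ are the parity checks made by the verifier. We may also assume the converse of property 1. To get it, append the gate and output equations of a parity circuit that tests membership in $L$, with new columns for its gates. Then repeat the old rows until they form half of the matrix, and halve $\kappa_0$. Finally, we delete all zero rows, and all zero columns after the first $N$.

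From these results we derive the following lemma in Section 4.1.

**Lemma 6.** *There are constants $D$ and $\eta>0$ with the following property. Given a Boolean circuit that rejects the all-zero input, one can construct in polynomial time a covering system of rank $D$ with polynomially bounded $W$, and a polynomial-time sampler for a distribution $\nu$ on its fillings, such that:*

1. *any integer solution yields a satisfying input in polynomial time;*
2. *if the circuit is satisfiable, there is a distribution $\mu$ on exact fillings such that, for every probing strategy of cost $\eta W$, the outputs under $\mu$ and $\nu$ are at distance at most $1/10$.*

We then represent a filling $x$ by a random permutation $\sigma_x$, which is optimal when $x$ is exact. Each item becomes a large pool of interchangeable tokens. Nearly all tokens sit in positions that must be occupied anyway, and the few remaining ones record $x$.

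To learn $x$, an algorithm can try to locate these few tokens, or to count exactly the tokens in some interval. Under noise, either task takes logarithmically many queries per token. Lemma 10 shows that no other approach does better.

## 3 Layouts

**Definition 7.** A *layout of scale $R$* for a covering system consists of the following.

- A sequence of *cells*, of which $\omega_SR$ belong to each set $S$. Each cell has its own *skeleton* elements. For each $e\in S$ it also has $R$ *ordinary* $e$-slots and one *special* $e$-slot. The total number of ordinary $e$-slots is $K_e=\omega(e)R^2$.
- For each item $e$, a *pool* of $K_e+b_e$ *tokens*. A token is a tuple of elements and a slot is a tuple of places. All these tuples have the same length, at most three.
- For each cell, two orderings of its skeleton elements and places, called *idle* and *active*. Both respect the order within each slot. They coincide except on a final segment, the *switch*, which consists of the special slots and at most $15D$ skeleton elements.

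For a filling $x$, the random permutation $\sigma_x$ is formed as follows.

1. For each $S$, choose uniformly one of its cells, the *secret cell* $c_S$. For each $e\in x_S$, call the special $e$-slot of $c_S$ *open*.
2. Place each pool $e$ by a uniform bijection on the ordinary and open $e$-slots.
3. Make $c_S$ active if $x_S\ne\emptyset$, and make all other cells idle. Concatenate the cells and delete the empty places.

**Definition 8.** A problem $P$ *admits layouts* if the following holds for each fixed $D$. Given a covering system of rank $D$ and a scale $R$, one can compute in time $\mathrm{poly}(W,R)$ a layout with $n=O(WR^2)$ elements and an instance of $P$ on these elements. Moreover, whenever an exact filling exists:

- every outcome of $\sigma_x$ is optimal, for every exact filling $x$;
- every optimal permutation yields an integer solution in polynomial time.

**Proposition 9.** *The three problems of Theorem 1 admit layouts.*

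The rest of this section proves the proposition.

### 3.1 Local problems

We first build a digraph, using a variant of the textbook two-way gadget for Hamiltonian paths. Tokens are single vertices.

Consider a cell of $S=\{e_1,\dots,e_k\}$. It begins with skeleton vertices alternating with its ordinary slots. This part starts and ends with a skeleton vertex, and we call the last one $s$. For each ordinary $e$-slot, add arcs from the vertex before it to every token of pool $e$, and from these tokens to the vertex after it.

Writing $[e]$ for the special $e$-slot, the active switch is
$$w_0,\ a_1,[e_1],a_1',\ w_1,\ \dots,\ a_k,[e_k],a_k',\ w_k,\ s'.$$
The idle switch reverses everything before $s'$. Add arcs from $s$ to $w_0$ and $w_k$, from $w_0$ and $w_k$ to $s'$, and from $s'$ to the first vertex of the next cell. For each $j$, add
$$w_{j-1}\rightleftarrows a_j,\qquad a_j'\rightleftarrows w_j,\qquad a_j'\to a_j,\qquad a_j\to u\to a_j'\quad(u\text{ in pool }e_j).$$
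If $x$ is exact, then $\sigma_x$ is a Hamiltonian path.

Conversely, take any Hamiltonian path. It starts at the first skeleton vertex, which has no incoming arc, and ends at the last, which has no outgoing arc. It cannot contain $s,w_0,s'$ consecutively, since $w_k$ would be left with only one neighbour. The same holds for $s,w_k,s'$. So each $w_j$ is crossed either *forward*, as in the active order, or *backward*, as in the idle order.

The vertex $a_j$ has only two in-neighbours and $a'_j$ has only two out-neighbours. Therefore
$$w_{j-1}\text{ is backward}\iff a_j'\to a_j\text{ is used}\iff w_j\text{ is backward}.$$
Thus a switch is either entirely backward and sends no arc to a pool, or entirely forward and sends one arc to each pool $e_j$.

The path enters pool $e$ exactly $K_e+b_e$ times, and exactly $K_e$ of these arcs come from vertices preceding ordinary slots. Hence the numbers $z_S$ of forward switches of each set form an integer solution.

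**TSP.** Add an arc from the last skeleton vertex to the first. Replace each vertex $v$ by an undirected path $v^{\rm in},v^{\rm mid},v^{\rm out}$, and each arc $u\to v$ by the edge $u^{\rm out}v^{\rm in}$. Tokens and slots become triples. Give edges length 1 and all other pairs length 2. Tours of length $n$ correspond to directed Hamiltonian cycles. These all use the added arc, so they correspond to the Hamiltonian paths above.

**Keyword auctions.** We use the model with positive externalities described in [3], with one advertiser per vertex. Each has value 1 and click probability $1/2$. The influence of $u$ on $v$ at distance one is 1 if $u\to v$ is an arc, and 0 otherwise. Position $j$ has rate $(n+1-j)/n$. It contributes $3/4$ of its rate if there is an arc from the advertiser in position $j-1$ to the one in position $j$, and $1/2$ of its rate otherwise. When a Hamiltonian path exists, the optimal permutations are exactly the Hamiltonian paths.

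### 3.2 A decomposable problem

**Weighted Maximum Acyclic Subgraph.** Tokens are pairs $(u^-,u^+)$. The skeleton alternates between *posts* and *walls*. An ordinary slot is laid out as its first place, a post, its second place and a wall. A switch is laid out as the first places of its special slots, one post, their second places and a wall. The idle and active orderings are equal. A post is *allowed* for pool $e$ if some $e$-slot surrounds it.

Add an arc from each skeleton vertex to the next, and an arc $u^-\to u^+$ for each token. Make each of these heavier than all the arcs below together. Every optimal permutation respects them.

Say that $u$ *straddles* a skeleton vertex $s$ if $u^-<s<u^+$. Say that $u$ and $v$ *overlap* if $u^-<v^+$ and $v^-<u^+$. Of the arcs $u^-\to s$ and $s\to u^+$, both are forward if $u$ straddles $s$, and exactly one is forward otherwise. The arcs $u^-\to v^+$ and $v^-\to u^+$ detect overlap in the same way. Reversing a pair of arcs turns a reward into a penalty. So, up to an additive constant, we can realize the following scores.

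- *Large scores.* A token gains $B$ for each allowed post it straddles and loses $2B$ for each wall it straddles. Two overlapping tokens of the same pool lose $B$.
- *Small scores.* A token gains 1 for straddling the post of an ordinary slot, and loses $|S|-1$ for straddling the post of a switch of $S$. Two overlapping tokens of different pools gain 2.

Let $B$ exceed twice the sum of the absolute values of all possible small scores. All weights are polynomial.

Suppose an exact filling exists. The large scores are maximal exactly when each token straddles one allowed post and no wall, and tokens of the same pool use different posts. In that case two tokens overlap if and only if they share a post. A switch of $S$ with $j\le|S|$ tokens then scores
$$j(j-1)-j(|S|-1)=-j(|S|-j).$$
So the small scores total at most $\sum_eK_e$. Equality holds exactly when all ordinary slots are occupied and each switch is full or empty.

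For exact $x$, the permutation $\sigma_x$ attains both bounds. Hence it is optimal, and in any optimal permutation the numbers of full switches form an integer solution. This proves Proposition 9. ∎

## 4 Proof of Theorem 1

We prove Lemma 6, then reduce noisy queries to probes, and finally combine the two.

### 4.1 Proof of Lemma 6

**Sharing the computation.** We may assume that the circuit consists of $G$ NAND gates, where $G$ is a power of 16. Take the codes of Theorem 4. For $(f,g,h)\in\mathcal C\times\mathcal C\times\mathcal C'$ and $j\le G$, read $f_j,g_j$ as the inputs of gate $j$ and $h_j$ as its output. The other coordinates form $14G$ *triples* $(f_j,g_j,h_j)$. Writing them in bits gives a vector $y\in\mathbb F_2^T$, where $T=336G$. This vector determines $(f,g,h)$.

Let $Y$ be the set of vectors $y$ arising in this way for which the first $G$ coordinates of $f,g,h$ lie in $\mathbb F_2$, and values carried by the same wire are equal. It is an $\mathbb F_2$-subspace. Choose $o\in\mathbb F_2^T$ so that $\langle o,y\rangle$ is the value of the output gate for all $y\in Y$.

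Call a triple *valid* if $h_j=1+f_jg_j$. If $y\in Y$ has only valid triples, then $h=1+fg$ by properties 1 and 3 of Theorem 4. So $y$ determines a correct computation of the circuit.

To *encode* an input, choose $f,g\in\mathcal C$ independently and uniformly subject to their first $G$ coordinates being the correct gate inputs, and set $h=1+fg$. By property 2, the joint law of any $G$ triples does not depend on the input.

**Checking the linear conditions.** Set $\delta=1/700$, so that $2\delta T\le G$. Apply Theorem 5, with proximity $\delta/2$, to
$$L=\{(v_0+\beta o,\ \beta\mathbf 1):\ v_0\in Y^\perp,\ \beta\in\mathbb F_2\}\subset\mathbb F_2^{2T}.$$
Let $\chi_i$ be the $i$th unit vector of $\mathbb F_2^T$. Introduce *row variables* $u\in\mathbb F_2^m$ and *defect variables* $d\in\mathbb F_2^T$, and consider
$$M^{\top}u=(y,\ \chi_1+d,\ 0).\tag{1}$$
The image of $M^\top$ is $(\ker M)^\perp$, and the projection of $\ker M$ on the first $2T$ coordinates is $L$. So (1) has a solution $u$ if and only if
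$$y\in Y\quad\text{and}\quad\langle o,y\rangle+\langle\mathbf 1,d\rangle=1.\tag{2}$$

We define two distributions on $(y,d,u)$.

- Under $\mu_0$, the vector $y$ encodes a fixed satisfying input and $d=0$.
- Under $\nu_0$, the vector $y$ encodes the all-zero input and $d=\chi_i$ for an independent uniform $i$.

In both, $u$ is a uniform solution of (1). The distribution $\nu_0$ can be sampled by linear algebra.

**Claim.** *If an adaptive procedure reads at most $\delta T$ triples, $\delta T$ defect variables and $\kappa_0m$ row variables, its outputs under $\mu_0$ and $\nu_0$ are at distance at most $3\delta$.*

*Proof.* Fix the coins of the procedure and a leaf of its decision tree. The leaf specifies the variables read and their values. It suffices to show $\nu_0(\text{leaf})\ge(1-3\delta)\mu_0(\text{leaf})$.

Let $V$ be the space of vectors $(v,r,\pi)$, with $v,r\in\mathbb F_2^T$, for which $M(v,r,\pi)$ is supported on the rows read. By Theorem 5, each such vector has the form
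$$v=v_0+\beta o+v',\qquad r=\beta\mathbf 1+r',\qquad v_0\in Y^\perp,\qquad |v'|+|r'|\le\delta T.$$
The bit $\beta$ is the majority of $r$. Since $2\delta<1/2$, the vector $r'$ depends linearly on $(v,r,\pi)$. So the vectors $r'$ form a linear space in which all weights are at most $\delta T$. A uniform vector of a binary linear space is 1 with probability $1/2$ at each coordinate of the space's support. Hence this support has size at most $2\delta T$.

Call $i$ *safe* if it is outside this support and $d_i$ is not read. At least $(1-3\delta)T$ indices are safe. We show that under $\nu_0$, conditioned on any safe $i$, the variables read have the same law as under $\mu_0$.

The defect variables read are zero in both cases. For the rest, it suffices to compare the laws of all parities $\langle s,y\rangle+\langle a,u\rangle$ of the bits read. If $a$ is not in the image of $M$, it is not orthogonal to $\ker M^\top$, and the parity is unbiased in both cases. Otherwise $a=M(v,r,\pi)$ for a vector of $V$. By (1), (2) and $\langle r',d\rangle=0$,
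$$\langle a,u\rangle=\langle v,y\rangle+r_1+\langle r,d\rangle=\langle v',y\rangle+r_1+\beta$$
in both cases. The parity is therefore a fixed constant plus $\langle s+v',y\rangle$. This involves at most $2\delta T\le G$ triples, so its law does not depend on the encoded input. ∎

**The covering system.** Let $k$ be a polynomially large integer, fixed below. For each column $p$ of $M$, create an item $p$ with demand $2k+[p=T+1]$, where brackets denote an indicator. Create also two items $p',p''$ with demand $2k$. The sets are as follows.

- *Rows.* For each row of $M$, take its support, with weight $kT$.
- *Triples.* For each triple, create an item of demand 1. For each valid value of the triple, take the set consisting of this item and the columns $p\le T$ at which that value has a 1. Its weight is $km$.
- *Defects.* For each $i\le T$, take the set consisting of column $T+i$ and a new item of demand 0. Its weight is $km$.
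- *Slack.* For each column $p$, take three *families*, consisting of $2k$ copies of $\{p,p'\}$, of $\{p,p''\}$ and of $\{p',p''\}$ respectively. Each copy has weight
$$w_p=T\cdot(\text{number of ones in column }p)+m\cdot[p\le2T].$$

The rank is constant, and $W\le C_0kmT$ for a constant $C_0$.

An integer solution selects one valid value per triple and no defect set. The demands of $p'$ and $p''$ force the first two slack families of $p$ to be used equally often. So the slack sets cover $p$ an even number of times. Reducing the multiplicities of the row sets modulo 2 gives (1) with $d=0$. By (2), $y$ determines an accepting computation. This proves part 1.

A sample $(y,d,u)$ of $\mu_0$ or $\nu_0$ gives a filling as follows. Take in full the triple sets given by $y$ and the row sets given by $u$. If $d_i=1$, take only the item $T+i$ from the $i$th defect set. By (1), column $p$ is now covered $2s_p+[p=T+1]$ times, for an integer $0\le s_p\le m$. From its three slack families, take uniformly random subfamilies of sizes $k-s_p$, $k-s_p$ and $k+s_p$. All demands are met. This defines $\mu$ and $\nu$, and the fillings in the support of $\mu$ are exact.

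**Probing the slack.** Condition on $(y,d,u)$. In the order in which they are probed, the values of a slack family form a uniform binary string of length $2k$ with $k\pm s_p$ ones. We claim that its first $k$ symbols are within distance $O(m/\sqrt k)$ of their law for $s_p=0$, provided $k\ge m^2$.

Indeed, let $|K-k|\le\sqrt k$. Raising the total number of ones from $K$ to $K+1$ multiplies the probability of a prefix with $j$ ones by
$$\frac{k-K+j}{K-j+1}\cdot\frac{K+1}{2k-K}\ \ge\ 1-O\!\left(\frac{|j-k/2|+\sqrt k}{k}\right).$$
Since $\mathbb E|j-k/2|=O(\sqrt k)$, each of the at most $m$ such steps moves the law by $O(1/\sqrt k)$. Choose $k$ so that these distances, summed over all families, are at most $1/100$.

Now simulate a probing strategy of cost $\eta W$ by reading only $(y,d,u)$.

- A probe of a row, triple or defect set is answered by reading the corresponding variable.
- The first $k$ probes of a slack family are answered as if $s_p=0$.
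- At the next probe of that family, read all variables in equation $p$ of (1) and compute $s_p$. Continue with the true conditional law, or stop if the prefix is impossible.

The simulation has error at most $1/100$. Charge $T$ for reading a row variable, and $m$ for a triple or a defect variable. The variables in equation $p$ cost $w_p$ together, so the total charge is at most $\eta W/k\le\eta C_0mT$. With $\eta=\min(\delta,\kappa_0)/C_0$, the Claim applies. The distance in part 2 is at most $3\delta+2/100<1/10$. ∎

### 4.2 From noisy queries to probes

**Lemma 10.** *For all $\epsilon$, $D$ and $\eta$ there are $\theta,C>0$ with the following property. Take a covering system of rank $D$ and a layout whose scale $R\ge CW^8$ is a fourth power. For every algorithm making at most $\theta WR^2\log R$ queries, there is a probing strategy of cost $\eta W$ whose output, on every filling $x$, is within distance $1/10$ of the output of the algorithm on predictions for $\sigma_x$.*

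*Proof.* We may fix the algorithm's coins and assume that it never repeats a query. Put
$$\Lambda=\frac{1+2\epsilon}{1-2\epsilon},\qquad\Gamma=\Lambda^{(15D)^2},\qquad\gamma=R^{-1/4},\qquad\ell_e=(1-\gamma)K_e .$$
Terms $o(1)$ tend to zero as $R\to\infty$, uniformly in the system, the filling and the algorithm.

A pair is *internal* if it consists of two skeleton elements of one switch. Each other pair is declared *reliable* with probability $2\epsilon$ and is then answered correctly. Otherwise it is answered by a fair coin. This gives accuracy $1/2+\epsilon$. The algorithm is not told which pairs are reliable.

A query *touches* a token if exactly one of its two elements belongs to that token. We use three further terms.

- A token is *seen* once a reliable query touches it.
- A token is *pinned* once it is touched by a reliable query whose two elements lie in the same cell.
- Pool $e$ is *exhausted* once more than $\ell_e$ of its tokens are seen.

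The answers depend on the bijections only through the slots of seen tokens. So we can generate the *real experiment* by deferred decisions. For each pool, draw a uniformly ordered *list* of its ordinary and open slots, and give each newly seen token the next slot of the list.

**Step 1: a modified experiment.** We make two changes.

(a) Draw the internal answers of every secret cell as if it were active.

(b) For each $S$ and $e\in S$, *mark* a uniform ordinary $e$-slot of $c_S$. For each pool, draw a *draft*, which is a uniform sequence of $\ell_e$ distinct ordinary $e$-slots. Whenever $e\in x_S$ and the marked $e$-slot of $c_S$ occurs in the draft, replace it by the special $e$-slot of $c_S$. Complete the list with the remaining ordinary and open slots in uniform order.

We compare, in the two experiments, the joint law of the active cells, internal answers, lists, reliable pairs and coins. These determine the run.

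Change (a) matters only for sets with $x_S=\emptyset$, and for these $c_S$ affects nothing else in the data compared. For a cell $c$, let $\rho_c\in[1/\Gamma,\Gamma]$ be the ratio of the likelihoods of its internal answers when active and when idle. The change multiplies the density of the internal answers of $S$ by the average of $\rho_c$ over its cells. In the real experiment these are at least $R$ independent variables of mean 1. So the change moves the law by at most $\Gamma/\sqrt R$ per set.

For change (b), condition on the secret cells, fix a pool and drop the index $e$. Let $H$ be the set of the first $\ell$ slots of the list. In both experiments, given $H$, the two parts of the list are independently and uniformly ordered. So it suffices to compare the laws of $H$.

In the real experiment each $H$ has probability $\binom{K+b}{\ell}^{-1}$. Suppose $H$ contains all $b$ open slots. Let $r_j$ be the number of ordinary $e$-slots outside $H$ in the cell of the $j$th open slot. In the modified experiment, $H$ arises exactly when each of these cells has its mark outside $H$, and the draft consists of these marks and the ordinary slots of $H$. The ratio of the modified to the real probability is thus
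$$\frac{\binom{K+b}{\ell}}{\binom K\ell}\prod_{j=1}^b\frac{r_j}{R}=\prod_{j=1}^b\left(\frac{r_j}{R}\cdot\frac{K+j}{\gamma K+j}\right).\tag{3}$$

We have $b\le\omega(e)\le W$ and $b/(\gamma K)\le R^{-7/4}$. In the real experiment, a given slot lies outside $H$ with probability $\gamma(1+O(R^{-7/4}))$. Each $r_j$ is hypergeometric, with variance $O(R^{3/4})$. By Chebyshev's inequality, $r_j=\gamma R(1\pm2\gamma)$ except with probability $O(\gamma)$. Hence, except with probability $O(\gamma W)$, the set $H$ contains all open slots and (3) is at least $1-O(\gamma W)$. So change (b) moves the law by $O(\gamma W)$ per pool.

There are at most $W$ sets and $DW$ pools. For $C$ large, the two experiments are at distance at most $1/100$.

**Step 2: running the modified experiment by probing.** The strategy draws the secret cells, marks, drafts, internal answers, reliable pairs and coins. None of these depends on $x$. It gives each newly seen token the next slot of the draft, which lies in the same cell as the token's true slot. It reads $x_S$ in two situations only:

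- a token is pinned whose draft slot is a marked slot of $c_S$, in which case we say that $S$ is *hit*;
- a pool $e\in S$ becomes exhausted. All sets containing $e$ are then read, so the list of $e$ can be completed.

This is enough to answer every query. Internal and unreliable pairs need no further information. The order of two elements of one token is fixed, and so is the order of a non-internal pair of skeleton elements. Elements of different cells are ordered by their cells.

The remaining case is a reliable query that touches a token and lies within one cell of some set $S$. If $x_S$ has been read, the slots and the ordering of the cell are known. If not, the touched tokens lie in unmarked ordinary slots. These are outside the switch, so the idle and active orderings give the same answer.

**Step 3: few sets are hit early.** Let $\lambda\le1/2$ be a small constant, chosen below. Call $S$ *crowded* once more than $\lambda\omega_SR^2$ tokens are pinned in its cells. Call the first hit of $S$ *early* if, counting the current query, $S$ is not crowded and none of its pools is exhausted.

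Condition on all random choices except $c_S$, its marks, and the completions of the lists of its pools. The probability that $c_S=c$ is then proportional to $\rho_c$. So each ordinary slot in a cell of $S$ is marked with probability at most $\Gamma^2/(\omega_SR^2)$.

Until $S$ is hit or one of its pools is exhausted, the run coincides with the run in which $S$ has no marks. That run is fixed by the conditioning. An early hit requires that one of the first $\lfloor\lambda\omega_SR^2\rfloor$ slots it pins in cells of $S$ be marked. This has probability at most $\Gamma^2\lambda$. Hence the sets hit early have expected total weight at most $\Gamma^2\lambda W$.

Every other set that is read ends up crowded or contains an exhausted pool. The total weight of these sets is at most
$$Z=\frac{\text{number of pinned tokens}}{\lambda R^2}+\sum_{e\text{ exhausted}}\omega(e).$$

**Step 4: bounding $Z$.** This step takes place in the real experiment. Let $t=\lfloor\log R/(8\log\Lambda)\rfloor$, so that $\Lambda^t\le R^{1/8}$. A token is *light* while it has been touched at most $t$ times. Pool $e$ is *quiet* while its tokens have been touched at most $\lambda^2tK_e$ times in total. A quiet pool has at most $\lambda^2K_e$ tokens that are not light.

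Take $\theta=\lambda^4/(32\log\Lambda)$. Each query touches at most two tokens, so there are at most $\lambda^4tWR^2$ touches in all. Hence the pools that do not stay quiet satisfy $\sum\omega(e)\le\lambda^2W$. They contain at most $2\lambda^2WR^2$ tokens.

*A pool is exhausted while quiet with probability $o(1)$.* Condition on the secret cells, the bijections and all the answers. This fixes the queries. The non-internal pairs are then independently unreliable. The probability is 1 for a wrongly answered pair and $(1/2-\epsilon)/(1/2+\epsilon)=1/\Lambda$ for a correctly answered one.

At the last time pool $e$ is quiet, it has at least $K_e/2$ light tokens. Choose greedily at least $K_e/(2t+2)$ of them, no two touched by a common query so far. They are independently unseen at that time, each with probability at least $\Lambda^{-t}\ge R^{-1/8}$. By the Chernoff bound, with probability $1-o(1)$ the number of unseen tokens is at least
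$$\frac{K_eR^{-1/8}}{4t+4}\ \ge\ 2\gamma K_e\ \ge\ \gamma K_e+b_e .$$
In that case at most $\ell_e$ tokens are seen.

*In expectation, at most $(\lambda^2+o(1))K_e$ tokens of pool $e$ are pinned while it is quiet.* Now condition only on the answers received so far. Suppose the pool is quiet and the next query compares an element of one of its light tokens $u$ with an element $v$ outside $u$.

Let $u'$ be any light token of the pool that does not contain $v$. Exchanging the slots of $u$ and $u'$ preserves the prior distribution and the cell of $v$. It changes the true order of at most $2t$ queried pairs, so it changes the likelihood of the answers by a factor at most $\Lambda^{2t}\le R^{1/4}$. Therefore
$$\Pr[u\text{ is in the cell of }v]\le R^{1/4}\Pr[u'\text{ is in the cell of }v].$$
There are at least $K_e/2$ choices of $u'$, and a cell holds at most $R+1$ tokens of the pool. Averaging over $u'$ bounds the left side by $2R^{1/4}(R+1)/K_e$.

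There are $O(tK_e)$ such touches, so in expectation they pin $O(tR^{5/4})=o(K_e)$ tokens. Any other token pinned while the pool is quiet is among the at most $\lambda^2K_e$ tokens that are not light at its last quiet time. This proves the second assertion.

Since $\sum_eK_e\le DWR^2$, the two assertions give $\mathbb EZ\le(2D+4)\lambda W$ for $C$ large.

**Conclusion.** Choose $\lambda$ small in terms of $\eta$, $D$ and $\Gamma$, and then $C$ large. By Markov's inequality, the sets hit early weigh more than $\eta W/2$ with probability at most $1/100$. Likewise $Z>\eta W/2$ has probability at most $1/100$ in the real experiment, and so at most $2/100$ in the modified one.

Stop the strategy if its cost is about to exceed $\eta W$. Its output is then within distance $4/100$ of the real output. ∎

### 4.3 Completing the proof

Let $\mathcal A$ be an algorithm as in Theorem 1. We use it to decide circuit satisfiability. If the circuit accepts the all-zero input, we are done. Otherwise we proceed as follows.

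1. Build the covering system of Lemma 6.
2. Let $R$ be the least fourth power that is at least $CW^8$. Build the layout and the instance of Proposition 9.
3. Sample $x$ from $\nu$, then $\sigma_x$, then noisy answers for $\sigma_x$.
4. Run $\mathcal A$ on these answers, stopping it if it would exceed its time or query bound.
5. Try to decode its output into an input of the circuit, and accept if that input is satisfying.

This takes polynomial time and never accepts an unsatisfiable circuit.

We have $n\le C'WR^2$ for a constant $C'$, and $\log n\le3\log R$ if $C$ is large. With $\kappa=\theta/(3C')$, Lemma 10 applies to $\mathcal A$. This constant depends only on $\epsilon$.

Suppose the circuit is satisfiable. If $x$ were drawn from $\mu$, then $\sigma_x$ would be optimal, and $\mathcal A$ would return an optimal permutation with probability at least $1/2$. Now replace $\mathcal A$ by its probing strategy, replace $\mu$ by $\nu$, and replace the strategy by $\mathcal A$ again. By Lemmas 10 and 6, each of the three replacements changes this probability by at most $1/10$.

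So step 4 returns an optimal permutation with probability at least $1/5$. It yields an integer solution, and hence a satisfying input. Therefore NP = RP. ∎

## 5 About the scope of the lower bound

The reduction calls the algorithm once, on an instance of polynomial size, so it applies to slower algorithms with the same $\kappa$. For example, an algorithm with running time $2^{n^{o(1)}}$ and $\kappa n\log n$ queries would put NP in randomized time $2^{n^{o(1)}}$.

The construction relies on noise. Suppose the cells of each set are consecutive. The pool of a triple's item then occupies a constant number of intervals. With error-free answers, $O(1)$ queries per token give the exact number of tokens in each interval, and the interval with a surplus token reveals the triple. So $O(n)$ queries would recover the witness. Theorem 1 thus says nothing about error-free predictions.

The construction also uses the model's freedom to base the predictions on any optimal solution. We do not know whether the bound holds for instances with an essentially unique optimum. Nor do we know whether it holds for the remaining examples of [3]: unweighted Maximum Acyclic Subgraph, Minimum Linear Arrangement and $1|prec|\sum C_j$.
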